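# A Counting Proof of Convergence for the Inexact Frank-Wolfe Algorithm with a Self-Concordant Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shinde, Narayanan and Saunderson bounded the number of iterations of a Frank-Wolfe method with an inexact oracle, for composite problems involving a logarithmically-homogeneous self-concordant barrier. We give a short proof of their two main bounds, with smaller constants. The proof has one descent inequality and one geometric series, and it treats scheduled and adaptive oracle tolerances together. The same count applies when the oracle fails at random. In that setting we show that the previously stated bounds are false in general, and we prove a corrected bound.

## 1 Introduction

The problem studied here is

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=f(\mathcal Bx)+g(x). \tag{SC-OPT}$$

The map $\mathcal B:\mathbb R^n\to\mathbb R^d$ is linear, and $f$ is a $2$-self-concordant, $\theta$-logarithmically-homogeneous barrier for a proper cone $\mathcal K$. (For an $M$-self-concordant barrier, first multiply $F$ by $M^2/4$.) The function $g$ is proper, closed and convex. It has compact domain, on which its variation $R_g=\sup g-\inf g$ is finite. Throughout, we put

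$$\Theta=\theta+R_g .$$

At an iterate $x^t$, a Frank-Wolfe method moves towards a solution of

$$\min_{h}F^{\rm lin}_t(h),\qquad F^{\rm lin}_t(h)=\langle\nabla f(\mathcal Bx^t),\mathcal Bh\rangle+g(h). \tag{Lin-OPT}$$

Zhao and Freund [10] analysed the method with exact solutions of (Lin-OPT). Shinde, Narayanan and Saunderson [8] allowed inexact solutions, as produced by eigenvalue solvers in semidefinite programming. Their method is Algorithm 1.

> **Algorithm 1** (Approximate generalized Frank-Wolfe [8, Algorithm 2]).
>
> Input: $x^0$ with $F(x^0)<\infty$, and $0<\epsilon\le\Theta$. For $t=0,1,\dots$:
>
> 1. Choose a tolerance $\delta_t\ge0$, obtain $h^t$ from the oracle, and set $G_t=F_t^{\rm lin}(x^t)-F_t^{\rm lin}(h^t)$.
> 2. (Stopping test.) Stop if $G_t\le\epsilon$ and $\delta_t\le3\epsilon/2$.
> 3. Set $D_t=\|\mathcal B(h^t-x^t)\|_{\mathcal Bx^t}$ and $\gamma_t=\min\left\{\frac{G_t}{D_t(D_t+G_t)},1\right\}$.
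> 4. Set $x^{t+1}=x^t+\gamma_t(h^t-x^t)$.
>
> In Step 3, $\gamma_t=0$ if $G_t=0$, and $\gamma_t=1$ if $D_t=0<G_t$.

As in the convergence proofs of [8], we study the infinite sequence obtained by ignoring Step 2. The actual run is an initial segment of this sequence.

### 1.1 Question addressed by this work

We ask how little is needed to prove the guarantees of [8]. To state them, we recall the oracle model.

**Definition 1** (ILMO and PLMO [8]). Every oracle call returns a point $h^t$ with $G_t\ge0$ that is *feasible*, meaning $h^t\in\operatorname{dom}g$ and $\mathcal Bh^t\in\mathcal K$. Iteration $t$ is *successful* if at least one of the following holds:

- **C.1** (large gap): $G_t>\Theta$.
- **C.2** ($\delta_t$-suboptimality): $F_t^{\rm lin}(h^t)\le\min_hF_t^{\rm lin}(h)+\delta_t$.

The oracle is an ILMO if every iteration is successful. It is a PLMO if each iteration, conditionally on the past, is successful with probability at least $1-p$.

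The tolerances follow one of two strategies.

- **S.1** (scheduled): there is a fixed $t_0$ such that $\delta_t\le\epsilon/2$ for all $t\ge t_0$. This covers every schedule with $\delta_t\to0$.
- **S.2** (adaptive): $\delta_t\le\epsilon/2+\min_{\tau<t}G_\tau$ for all $t$. For this strategy we set $t_0=0$.

Write $\Delta_t=F(x^t)-\inf F$. The main results of [8] concern an ILMO. Under S.1, [8, Lemma 5] gives an iteration $K$ with $\Delta_K,G_K,\delta_K\le\epsilon$ and

$$K\le\lfloor10.6\Delta_0\rfloor+2\lceil48\Theta^2/\epsilon\rceil+2t_0. \tag{1.1}$$

Under S.2, [8, Lemma 6] gives an iteration $K$ with $\Delta_K\le5\epsilon/2$, $G_K\le\epsilon$, $\delta_K\le3\epsilon/2$ and

$$K\le\lfloor10.6\Delta_0\rfloor+2\lceil72\Theta^2/\epsilon\rceil+2+\lceil\log_2(\Theta/\epsilon)\rceil. \tag{1.2}$$

### 1.2 Contributions

Our proof groups the iterations by the size of the reported gap $G_t$. When a gap of size about $\eta\in[\epsilon/2,\Theta]$ is reported for the second time, the tolerance is $\mathcal O(\eta)$, and hence so is the optimality gap. Each such report lowers the objective by at least a constant times $\eta^2/\Theta^2$. There can therefore be only $\mathcal O(\Theta^2/\eta)$ of them, and it remains to sum over dyadic values of $\eta$.

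- We derive (1.1) and (1.2) from this one count, with smaller constants and without the logarithmic term (Lemma 2). The whole proof is Fact 1 and Section 3. It uses only the textbook properties of barriers in Proposition 1.
- The count is unaffected by unsuccessful iterations, so it also gives a high-probability bound for a PLMO (Lemma 4). This bound differs from those of [8, Lemmas 12 and 13], which Proposition 3 shows to be false as stated.

### 1.3 Brief Review of Earlier Analyses

The step size comes from Dvurechensky et al. [2] and Zhao and Freund [10]. The inequality $D_t\le G_t+\Theta$ and the constant $10.6$ are due to [10], and were carried over to approximate gaps in [8]. We prove both below, starting from the same expansion of $D_t^2$. Comparing an optimal step with a convenient trial step is a standard device; see [4].

The proof in [8] first establishes descent in three cases. It then splits the iterates into three subsequences, using a parameter tuned to the strategy, and solves a nonlinear recurrence to bound minima over windows of one subsequence. Finally, for each strategy, it distinguishes two cases according to which subsequence is long. We know of no other proof of (1.1) and (1.2). Dvurechensky, Shtern and Staudigl [3] treat a different inexact oracle, with fixed error parameters and no large gap alternative. Zhao [9] obtains gap bounds for an exact oracle under a growth condition, again through a recurrence.

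Counting the iterations needed to halve a gap is an old idea. It appears in Khachiyan's analysis [5] of $D$-optimal design, and in the lazy method of Braun, Pokutta and Zink [1, Theorem 4.2]. Those arguments use consecutive phases of the run. Our groups may interleave in any order, and the observation we add is that the first member of a group controls the adaptive tolerance at all the others.

### 1.4 Notations and Outline

**Notations.** For $u\in\operatorname{int}\mathcal K$ we write $\|w\|_u=\langle\nabla^2f(u)w,w\rangle^{1/2}$. A minimum over the empty set is $+\infty$.

**Outline.** Section 2 collects standard facts, and Section 3 proves the main result. Sections 4 and 5 treat relative errors and random failures. Appendix A explains why the feasibility of $h^t$, which [8] also uses, cannot be dropped.

## 2 Preliminaries

For $0\le a<1$ let $\omega(a)=-a-\log(1-a)=\sum_{j\ge2}a^j/j$.

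**Proposition 1** ([7, Theorem 2.1.1, Proposition 2.3.4, Corollaries 2.3.1 and 2.3.3], [6, Theorem 4.1.8]). *We have $\theta\ge1$. Let $u\in\operatorname{int}\mathcal K$. If $\|w\|_u<1$, then $u+w\in\operatorname{int}\mathcal K$ and*

$$f(u+w)\le f(u)+\langle\nabla f(u),w\rangle+\omega(\|w\|_u). \tag{2.1}$$

*Moreover,*

$$\nabla^2f(u)u=-\nabla f(u),\qquad\langle\nabla f(u),u\rangle=-\theta, \tag{2.2}$$

$$\|v\|_u\le-\langle\nabla f(u),v\rangle\quad\text{for all }v\in\mathcal K. \tag{2.3}$$

### 2.1 Terminology

We call $\Delta_t$ the *optimality gap*, $G_t$ the *approximate gap*, and $\rho_t=\Delta_t-\Delta_{t+1}$ the *progress* at iteration $t$. Our $G_t$ is written $G_t^a$ in [8]. The exact Frank-Wolfe gap will not be needed.

**Fact 1.** *If iteration $t$ is successful and $G_t\le\Theta$, then $\Delta_t\le G_t+\delta_t$.*

*Proof.* Since C.1 fails, C.2 holds. By convexity of $f$, every $x$ with $F(x)<\infty$ satisfies

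$$F(x^t)-F(x)\le F_t^{\rm lin}(x^t)-F_t^{\rm lin}(x)\le G_t+\delta_t.\qquad\square$$

## 3 Convergence Analysis of Algorithm 1

### 3.1 Behavior of $\Delta_t$

The following inequality holds whether or not the iteration is successful.

**Proposition 2.** *For every $t$,*

$$\rho_t\ge\frac{m_t^2}{10.6},\qquad\text{where }m_t=\min\left\{1,\frac{2G_t}{G_t+\Theta}\right\}.$$

*Proof.* Put $u=\mathcal Bx^t$, $v=\mathcal Bh^t$, $s=-\langle\nabla f(u),v\rangle$ and $L=G_t+\Theta$. By (2.2), $G_t=s-\theta+g(x^t)-g(h^t)$, so $s\le L$. By (2.3), $0\le\|v\|_u\le s$. Expanding the square with (2.2) gives

$$D_t^2=\|v\|_u^2-2s+\theta\le s^2-2s+\theta\le L^2 .$$

For the last step, the quadratic is convex in $s$, and it is at most $L^2$ at both $s=0$ and $s=L$ because $1\le\theta\le L$.

Let $\gamma\in[0,1]$ with $\gamma D_t<1$. By (2.1) and convexity of $g$,

$$F(x^t)-F\big(x^t+\gamma(h^t-x^t)\big)\ge\varphi(\gamma):=\gamma G_t-\omega(\gamma D_t).$$

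The function $\varphi$ is concave, with $\varphi'(\gamma)=G_t-\gamma D_t^2/(1-\gamma D_t)$, so $\gamma_t$ maximizes it over this range.

Compare $\gamma_t$ with the trial step $\bar\gamma=m_t/(3L)\le1/3$. We have $\bar\gamma G_t\ge m_t^2/6$ and $\bar\gamma D_t\le m_t/3$. Also $\omega(m_t/3)\le m_t^2\,\omega(1/3)$, by the power series of $\omega$. Hence

$$\rho_t\ge\varphi(\bar\gamma)\ge m_t^2\left(\tfrac16-\omega(\tfrac13)\right)=m_t^2\left(\tfrac12-\log\tfrac32\right)\ge\frac{m_t^2}{10.6}.\qquad\square$$

In particular, $F$ is finite at every iterate and $\Delta_t$ is nonincreasing. By telescoping, every nonempty set $A$ of iterations satisfies

$$\sum_{t\in A}\rho_t\le\Delta_{\min A}. \tag{3.1}$$

### 3.2 Counting the iterations with $G_t>\eta$

**Lemma 1.** *Let $\eta>0$, and let $I$ be the set of successful iterations $t$ with $G_t>\eta$ and $\delta_t\le\eta+\min_{\tau<t}G_\tau$. Then*

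$$|I|\le10.6\Delta_0+37\Theta^2/\eta .$$

*Proof.* We have $(1+y)^2/4\le1+y^2/3$, since the difference is $(y-3)^2/12$. With $y=\Theta/G_t$, Proposition 2 therefore gives

$$1\le\begin{cases}10.6\,\rho_t&\text{if }G_t>\Theta,\\[2pt] 10.6\,\rho_t\left(1+\dfrac{\Theta^2}{3G_t^2}\right)&\text{if }0<G_t\le\Theta.\end{cases} \tag{3.2}$$

For $k\ge0$ let $\eta_k=2^k\eta$, and form the group

$$\{t\in I:\ \eta_k<G_t\le\min\{2\eta_k,\Theta\}\}.$$

A nonempty group has $k+1\le2^k<\Theta/\eta$, so at most $\Theta/\eta$ groups are nonempty. Discard the earliest member of each, and let $I_k$ be what remains of group $k$.

Every $t\in I_k$ comes after an iteration with approximate gap at most $2\eta_k$. Thus $\delta_t\le\eta+2\eta_k\le3\eta_k$, and Fact 1 gives $\Delta_t\le5\eta_k$. By (3.1),

$$\sum_{t\in I_k}\rho_t\le5\eta_k .$$

Now sum (3.2) over the members of $I$ that were not discarded, and use $\sum_t\rho_t\le\Delta_0$:

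$$|I|-\frac\Theta\eta\le10.6\Delta_0+\frac{10.6\,\Theta^2}{3}\sum_{k\ge0}\frac{5\eta_k}{\eta_k^2}=10.6\Delta_0+\frac{106}{3}\cdot\frac{\Theta^2}{\eta}.$$

The claim follows because $\Theta\ge1$ and $1+106/3<37$. $\square$

### 3.3 Iteration bounds for both strategies

Since $G_\tau\ge0$, both strategies satisfy $\delta_t\le\epsilon/2+\min_{\tau<t}G_\tau$ for $t\ge t_0$. Put

$$N=\left\lfloor10.6\Delta_0+74\Theta^2/\epsilon\right\rfloor .$$

Lemma 1 with $\eta=\epsilon/2$ shows that, under either strategy,

$$\text{at most }N\text{ successful iterations }t\ge t_0\text{ have }G_t>\epsilon/2. \tag{3.3}$$

**Lemma 2** (Main result). *Let $0<\epsilon\le\Theta$, and run Algorithm 1 with an ILMO.*

1. *Under S.1, some $K\le t_0+N$ has $G_K\le\epsilon/2$, $\delta_K\le\epsilon/2$ and $\Delta_K\le\epsilon$.*
2. *Under S.2, some $K\le N+1$ has $G_K\le\epsilon/2$, $\delta_K\le\epsilon$ and $\Delta_K\le3\epsilon/2$.*

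*In both cases the algorithm stops by iteration $K$, at a point with optimality gap at most $5\epsilon/2$.*

*Proof.* Under S.1, (3.3) shows that one of the iterations $t_0,\dots,t_0+N$ has $G_t\le\epsilon/2$. Let $K$ be that iteration.

Under S.2, two of the iterations $0,\dots,N+1$ have $G_t\le\epsilon/2$. Let $K$ be the later one. The earlier one forces $\delta_K\le\epsilon$.

In both cases iteration $K$ passes the stopping test. All the claims about optimality gaps follow from Fact 1. $\square$

Since $N\le\lfloor10.6\Delta_0\rfloor+\lceil74\Theta^2/\epsilon\rceil$, Lemma 2 implies (1.1) and (1.2), together with their accuracy guarantees.

## 4 Implementing ILMO

For completeness, we recall from [8, Section 4] how approximate solvers fit Definition 1. The requirement $G_t\ge0$ is met by returning $x^t$ whenever the solver's point has a larger value of $F_t^{\rm lin}$. Additive error $\delta_t$ is exactly C.2. For relative error, the following is [8, Lemma 9] with the best choice of its free parameter.

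**Lemma 3.** *Let $g$ be an indicator function, let $V=-\min_hF_t^{\rm lin}(h)$, and let $0\le\sigma\le\delta_t/(\delta_t+2\theta)$. If $F_t^{\rm lin}(h^t)\le-(1-\sigma)V$, then iteration $t$ is successful.*

*Proof.* Here $\Theta=\theta$, and $F_t^{\rm lin}(x^t)=-\theta$ by (2.2). If C.1 fails, then $(1-\sigma)V\le G_t+\theta\le2\theta$. The additive error is then at most $\sigma V\le2\theta\sigma/(1-\sigma)\le\delta_t$. $\square$

## 5 Probabilistic LMO

With a PLMO, [8, Algorithm 3] performs the same updates but stops only when the test in Step 2 has been passed $l$ times. Statement (3.3) holds on every sample path, so we only have to wait for enough successes.

### 5.1 Convergence analysis

**Lemma 4.** *Let $0<\epsilon\le\Theta$, $0\le p<1$, $0<\bar p<1$, and let $l\ge1$ be an integer. Put*

$$T=\left\lceil\frac{\big(\sqrt{N+l}+\sqrt{\log(1/\bar p)}\big)^2}{1-p}\right\rceil .$$

*With a PLMO and either strategy, the following holds with probability at least $1-\bar p$: the stopping test is passed at least $l$ times in the first $t_0+T$ iterations, and $\Delta_{t_0+T}\le3\epsilon/2$.*

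*Proof.* Let $S$ be the number of successful iterations among $t_0,\dots,t_0+T-1$. If $S>N+l$, then by (3.3) at least $l+1$ of them have $G_t\le\epsilon/2$. Each of these after the first has $\delta_t\le\epsilon$. It therefore passes the test, and has $\Delta_t\le3\epsilon/2$ by Fact 1. As $\Delta_t$ is nonincreasing, both claims follow.

It remains to apply the usual Chernoff argument. Let $\lambda=\sqrt{\log(1/\bar p)/(N+l)}$, so that $(1-p)T\ge(N+l)(1+\lambda)^2$. Conditioning on one iteration at a time, and using $1-e^{-\lambda}\ge\lambda/(1+\lambda)$, we get

$$\mathbb E\,e^{-\lambda S}\le\big(1-(1-p)(1-e^{-\lambda})\big)^T\le e^{-(N+l)\lambda(1+\lambda)} .$$

Markov's inequality gives $\Pr[S\le N+l]\le e^{-(N+l)\lambda^2}=\bar p$. $\square$

For $p\le1/2$, the bound is $t_0+\mathcal O(\Delta_0+\Theta^2/\epsilon+l+\log(1/\bar p))$. Here $l$ enters additively, whereas in [8] it multiplies $\Theta^2/\epsilon$.

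### 5.2 Dependence on the probability of failure

The bounds in [8, Lemmas 12 and 13] have the form $\lfloor10.6\Delta_0\rfloor+C$, with $C$ independent of $\Delta_0$. No such bound holds for all $p$.

**Proposition 3.** *Let $p=0.9$, $\epsilon=0.01$ and $\delta_t=\epsilon/2$, a choice allowed by both strategies. There are an instance of (SC-OPT) and a PLMO for which the probability of passing the stopping test within $14\Delta_0$ iterations tends to zero as $\Delta_0\to\infty$.*

*Proof.* Minimize $-\log x$ over $[0,1]$, so that $\Theta=1$ and $\Delta_t=-\log x^t$. Independently at each call, let the oracle return the exact minimizer $h^t=1$ with probability $1-p$, and $h^t=\min\{1,(1+2\epsilon)x^t\}$ otherwise. Then

$$G_t=D_t=h^t/x^t-1,\qquad x^{t+1}=x^t\big(1+\min\{G_t,\tfrac12\}\big).$$

The test can be passed only when $h^t=1$ and $\Delta_t\le\epsilon$. The progress is at most $1/2$ for a call of the first kind, and at most $2\epsilon$ for a call of the second kind. These upper bounds are independent and identically distributed, with mean at most $(1-p)/2+2\epsilon=0.07$. Since $14\cdot0.07<1$, the law of large numbers gives the claim. $\square$

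For general $p$ and $\epsilon\le1-p$, the same example needs at least a constant times $\Delta_0/(1-p)$ iterations as $\Delta_0\to\infty$. This matches the corresponding term in Lemma 4. The argument in [8] breaks down at the last item of its Lemma 10. The subsequence used there is selected by the oracle's answers, so the success probability along it need not be at least $1-p$.

**Remark 1.** Passing the test $l$ times does not certify accuracy with probability $1-p^l$, as asserted in [8, Proposition 6]. In the example, take any $p\in(0,1)$ and let calls of the second kind return $h^t=x^t$. Each such call passes the test, so the run ends after at most $l/p$ iterations on average. Each iteration makes progress at most $1/2$, while $\Delta_0$ can be arbitrarily large. Lemma 4 provides a valid alternative: ignore the test and return $x^{t_0+T}$.

## 6 Discussion

Lemma 1 bounds the total number of successful iterations at which the approximate gap exceeds the target, wherever in the run they occur. This is why one argument covers a delayed schedule, an adaptive tolerance, a repeated test and oracle failures.

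The barrier and the step size enter Section 3 only through Proposition 2. The bounds therefore also hold for exact line search, and for the trial step $m_t/(3(G_t+\Theta))$, which needs no Hessian information. We do not claim that the constant $74$ is optimal, or that the full factor $1/(1-p)$ is needed on the term $\Theta^2/\epsilon$ in Lemma 4.

## Appendix A. Feasibility of the oracle's output

In [8], the approximate gap is defined for feasible $h^t$, and Lemma 17 there applies (2.3) to $\mathcal Bh^t$. The requirement $\mathcal Bh^t\in\mathcal K$ is automatic when $\mathcal B(\operatorname{dom}g)\subseteq\mathcal K$, as in the semidefinite programs of [8]. Without it, (1.1) and (1.2) would be false.

To see this, let $a\ge4$, and minimize $-\log x_1-\log x_2$ with $g$ the indicator of $[-4a,4a]^2$, starting from $x^0=(1,1)$. Then $\Theta=2$ and $\Delta_0=2\log(4a)$. The answer

$$h^t=\big((1+a)x_1^t,\ (4-a)x_2^t\big)$$

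has $G_t=3$, so it satisfies C.1. It also has $D_t\ge a$, so $\gamma_t\le3/a^2$. For $t\le a/6$ it follows that $0<x_1^t\le(1+3/a)^t<2$ and $0<x_2^t\le1$, and hence $h^t\in\operatorname{dom}g$. The algorithm thus runs for at least $a/6$ iterations, while (1.1) and (1.2) grow only like $\log a$.

## References

[1] G. Braun, S. Pokutta and D. Zink. Lazifying conditional gradient algorithms. arXiv:1610.05120, version of September 2018.

[2] P. Dvurechensky, P. Ostroukhov, K. Safin, S. Shtern and M. Staudigl. Self-concordant analysis of Frank-Wolfe algorithms. *Proceedings of ICML*, PMLR 119:2814–2824, 2020.

[3] P. Dvurechensky, S. Shtern and M. Staudigl. A conditional gradient homotopy method with applications to semidefinite programming. arXiv:2207.03101.

[4] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *Proceedings of ICML*, 427–435, 2013.

[5] L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research* 21(2):307–320, 1996.

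[6] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[7] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[8] N. Shinde, V. Narayanan and J. Saunderson. An inexact Frank-Wolfe algorithm for composite convex optimization involving a self-concordant function. arXiv:2310.14482, 2023.

[9] R. Zhao. On the convergence rate of the duality gap in the generalized Frank-Wolfe method under the weak growth condition. arXiv:2608.23767, 2026.

[10] R. Zhao and R. M. Freund. Analysis of the Frank-Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. *Mathematical Programming* 199:123–163, 2023. arXiv:2010.08999.
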